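\documentclass[preprint, 12pt]{elsarticle}

\usepackage{amssymb, amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prp}{Proposition}
\newproof{pf}{Proof}

\newcommand{\cnf}{\mathsf{CNF}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{On Counting the Prime Implicants of 2-$\cnf$s\\ with a Random Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof that a 2-$\cnf$ on $n$ variables has at most $3^{n/3}$ prime implicants. This removes the factor $1+o(1)$ from a theorem of Talebanfard. The same proof shows that the exact maximum is the largest product of positive integers with sum $n$, which is $3^{n/3}$ when $3$ divides $n$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The {\it prime implicants} of a Boolean function are the inclusion-maximal subcubes on which it equals 1. Chandra and Markowsky \cite{chand} showed that a function of $n$ variables can have $\Omega(3^n/n)$ of them and never has more than $O(3^n/\sqrt{n})$. For conjunctions of short clauses the number is exponentially smaller. Write $m(n,k)$ for the largest number of prime implicants of a $k$-$\cnf$ in $n$ variables, that is, of a conjunction of clauses with at most $k$ literals each. Moss\'e, Sha and Tan \cite{mst} proved $m(n,k) \le n \cdot 3^{(1-\Omega(1/k))n}$ by extending the Satisfiability Coding Lemma of Paturi, Pudl\'ak and Zane \cite{ppz} to implicants.

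This note concerns $k=2$, for which Talebanfard \cite{tal} proved
\begin{equation}\label{old}
3^{n/3} \le m(n,2) \le (1+o(1))\,3^{n/3},
\end{equation}
the lower bound being established for $n$ divisible by 3. His upper bound rests on two outside results. The Satisfiability Coding Lemma bounds the number of prime implicants that fix every variable. The other prime implicants are characterized through the implication digraph of the formula. After the variables on its cycles have been removed, they are mapped to maximal independent sets of a graph, and these are counted by the theorem of Miller and Muller \cite{mim} and Moon and Moser \cite{mm}. Vatter \cite{vat} and Wood \cite{wood} gave short inductive proofs of that theorem. Our proof needs neither outside result, nor the characterization, nor the reduction to graphs. It counts all prime implicants at once, by assigning them disjoint events of probability at least $3^{-n/3}$ each.

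We use the terminology of \cite{tal}. A {\it restriction} $\rho$ gives each variable $x$ a value $\rho(x) \in \{0,1,*\}$. It leaves $x$ {\it free} if $\rho(x)=*$ and {\it fixes} $x$ otherwise; a literal on a free variable is neither true nor false. It is an {\it implicant} of $F$ if all ways of assigning the free variables satisfy $F$, and a {\it prime} implicant if, in addition, it ceases to be an implicant whenever one fixed variable is made free. Finally, let $\ell(n)$ be the largest product of positive integers whose sum is $n$.

\begin{thm}\label{main}
For every $n \ge 1$ we have $m(n,2) = \ell(n)$. In particular $m(n,2) \le 3^{n/3}$, with equality if and only if $3$ divides $n$.
\end{thm}

Theorem \ref{main} contains (\ref{old}), and shows that the divisibility condition on its lower bound cannot be dropped.

Several ingredients of the proof are borrowed. Critical clauses, and their use together with a random ordering, come from \cite{ppz}, whose method was carried over to implicants in \cite{mst}. Counting by disjoint events about a random ordering is familiar from Lubell's proof of Sperner's theorem \cite{lub}. Following clauses until one meets a free variable or a cycle is a step in \cite{tal}, as is the observation that implicants fix the variables of a cycle. The lower bound is the disjoint union of cliques of \cite{mm}, written as a formula; the version with triangles appears in \cite{tal}, where it is credited to Scheder. What we add is the choice of events, by means of the blocks and keys defined below.

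\section{Proof of Theorem \ref{main}}

We discard clauses of the form $x \vee \overline{x}$ and merge repeated literals, so that no clause mentions a variable twice. Then {\it a restriction is an implicant exactly when it makes some literal of every clause true}, because a clause with no true literal can be falsified by assigning its free variables.

For the lower bound, split the variables into parts of sizes $s_1, \ldots, s_r$ with $s_1 \cdots s_r = \ell(n)$, and take the clause $x \vee y$ for every two distinct variables in the same part. An implicant is a restriction that sets all but at most one variable of each part to 1. It is prime exactly when it leaves one variable of each part free. There are therefore $\ell(n)$ prime implicants.

For the upper bound, let $F$ be a 2-$\cnf$ on $n$ variables and let $\rho$ be a prime implicant of $F$. Every variable $x$ fixed by $\rho$ has a {\it critical clause}, one whose only true literal is on $x$, since otherwise $x$ could be made free. Choose one such clause for each fixed $x$, and if it contains a second variable $y$, draw an edge $x \rightarrow y$. Call the resulting digraph on the variables $G_\rho$. Disagreement with $\rho$ spreads along its edges.

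\begin{prp}\label{spread}
Let $\tau$ be an implicant of $F$. If $\rho$ fixes $x$ and $\tau(x) \ne \rho(x)$, then $G_\rho$ has an edge $x \rightarrow y$ such that $\tau$ fixes $y$ and $\tau(y) \ne \rho(y)$.
\end{prp}

\begin{pf}
In the critical clause chosen for $x$, the literal on $x$ is not true under $\tau$. So the clause has a second literal that is true under $\tau$, and this literal is not true under $\rho$. \qed
\end{pf}

At most one edge leaves each variable, and there are no loops. Hence the walk along the edges from a variable either stops at a sink (a variable with no outgoing edge) or ends up going round a cycle of length at least 2. Partition the variables into {\it blocks} according to the sink or cycle that they reach. The {\it keys} of a block are
\begin{itemize}
\item the two literals on its sink, if it has a sink;
\item the literals on its cycle that $\rho$ makes true, if it has a cycle.
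\end{itemize}
Only fixed variables have outgoing edges, so each variable of a cycle supplies one key. Thus {\it every block has at least two keys}.

An ordering of all $2n$ literals {\it selects} $\rho$ if, for each block of $G_\rho$, the earliest literal on a variable of that block is a key.

\begin{lm}\label{unique}
No ordering selects two different prime implicants of $F$.
\end{lm}

\begin{pf}
Suppose that an ordering selects both $\rho$ and $\tau \ne \rho$. Let $u$ be the earliest literal on a variable where they differ, and let $x$ be that variable. At least one of them fixes $x$, say $\rho$.

By Proposition \ref{spread}, $x$ is not a sink of $G_\rho$, and $\rho$ and $\tau$ differ at every variable of the walk from $x$. This walk visits the variables of all keys in the block of $x$, so none of these keys precedes $u$. But the earliest literal of the block is a key, and so it is $u$. Since $x$ is not a sink, it lies on a cycle and $\rho$ makes $u$ true.

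Proposition \ref{spread}, applied to the predecessor of $x$ on this cycle, shows that $\tau$ also fixes $x$. We may therefore repeat the previous paragraph with $\rho$ and $\tau$ exchanged, and find that $\tau$ makes $u$ true as well. This contradicts $\rho(x) \ne \tau(x)$. \qed
\end{pf}

Now order the $2n$ literals uniformly at random. A block of $s$ variables has $2s$ literals and at least two keys, so its earliest literal is a key with probability at least $1/s$. The orderings induced on disjoint sets of literals are independent. If the blocks of $G_\rho$ have sizes $s_1, \ldots, s_r$, which sum to $n$, then
$$\Pr[\text{the ordering selects } \rho] \ \ge\ \frac{1}{s_1 \cdots s_r} \ \ge\ \frac{1}{\ell(n)}.$$
By Lemma \ref{unique} these events are disjoint, so $F$ has at most $\ell(n)$ prime implicants. This proves $m(n,2) = \ell(n)$.

Finally, $s^3 \le 3^s$ for every positive integer $s$: this holds for $s \le 3$, and $(1+1/s)^3 < 3$ for $s \ge 3$. Hence $\ell(n) \le 3^{n/3}$. If $3$ divides $n$, taking all summands equal to 3 gives equality. Otherwise $3^{n/3}$ is not an integer and the inequality is strict. \qed

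\section{Concluding Remarks}

For $n \ge 2$ it is classical that $\ell(n)$ equals $3^{n/3}$, $4 \cdot 3^{(n-4)/3}$ or $2 \cdot 3^{(n-2)/3}$ according as $n$ is $0$, $1$ or $2$ modulo 3 (see \cite{vat}). The bound of \cite{mim, mm}, that a graph on $n$ vertices has at most $\ell(n)$ maximal independent sets, is a special case of what was proved above. Indeed, if we take a clause $x \vee y$ for each edge $xy$, then the maximal independent sets are the sets of free variables of the prime implicants. In this case the blocks are stars centered at the free variables.

The argument depends on a critical clause having at most one other literal, which leaves a disagreement only one way to spread. For $k \ge 3$ there may be several ways, and the proof as it stands gives no bound on $m(n,k)$.

\end{document}
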